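# Unavoidable excess information in Parametric Linear Optimization

Claude

*Autonomous unpublished manuscript*

Superfluous constraints can be deleted from each instance of a parametric linear optimization problem. This paper asks how many of them can be removed by a rule which is continuous in the data. We work with continuous systems in $\mathbb R^n$, $n\ge2$, and require the Slater condition of both input and output. For systems defining a polyhedron, bounded or not, with exactly $f\ge 2$ facets, we determine the least possible size of the output up to one unit. If $f$ is a prime power, it is exactly the smaller of the input size and $(n-1)(f-1)+2$. For finite systems with bounded feasible set, the two clusters of superfluity phenomena found by Goberna, Jornet and Molina behave in opposite ways. A bound $f\ge n+2$ on the number of facets does not allow a single constraint to be saved, whereas the same bound on the number of variables which are not superfluous for the dual optimal set allows a reduction to $f$ constraints.

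*Key Words:* linear inequality systems, linear semi-infinite programming, excess of information, redundancy, stability, Schwarz genus.

*Mathematics Subject Classifications:* 90C34; 90C31; 55R80

## 1 Introduction

Let $n\ge2$ and let $T$ be a compact metric space, possibly finite. We write $|T|=\infty$ when it is not finite. A system $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ in $\mathbb R^n$ is identified with the mapping $t\mapsto z_t=(a_t,b_t)$ giving its *rows*, which is assumed continuous. It determines, for each $c\in\mathbb R^n$, the problems

$$P(c):\ \inf c'x\ \text{ s.t. } a_t'x\ge b_t,\ t\in T,\qquad D(c):\ \sup\sum_t\lambda_tb_t\ \text{ s.t. }\sum_t\lambda_ta_t=c,\ \lambda\in\mathbb R_+^{(T)},$$

where $\lambda$ has finite support. As in [8], $F=F(\sigma)$, $F^*(c)$ and $v(c)$ are the feasible set, optimal set and value of $P(c)$, while $\Lambda^*(c)$ and $v^D(c)$ are the optimal set and value of $D(c)$. An index is *redundant* if its deletion preserves $F$, and *DOS* if its deletion preserves the mapping $\Lambda^*$.

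Goberna, Jornet and Molina [8] characterized these and several related phenomena. For finite consistent systems they found two clusters of equivalent properties: cluster (A) contains redundancy and cluster (B) contains DOS. Their tests apply to one system at a time. We ask whether the excess information can be eliminated *stably*, so that nearby systems have nearby simplified versions.

Let $\Theta(T)$ be the space of systems having a Slater point (one satisfying every constraint strictly), with the uniform metric. Put $\Theta_N=\Theta(\{1,\dots,N\})$. A *reduction* of $X\subset\Theta(T)$ to $N$ constraints is a continuous mapping $\rho:X\to\Theta_N$ such that $F(\rho(\sigma))=F(\sigma)$ for all $\sigma\in X$. It then preserves $F^*$, $v$ and $v^D$ too. The rows of $\rho(\sigma)$ need not be rows of $\sigma$. We denote by $\nu(X)$ the least such $N$, or $\infty$ if there is none.

We consider four subsets of $\Theta(T)$:

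- $\mathcal E_f$: $F$ is a polyhedron with exactly $f$ facets.
- $\mathcal A_f$: $F$ is a polytope with at most $f$ facets.
- $\mathcal B_f$: $F$ is bounded and at most $f$ indices are not DOS.
- $\mathcal R_f$: $\sigma\in\mathcal E_f$ and exactly $f$ indices are not DOS.

Let $\alpha_p(f)$ be the sum of the digits of $f$ in base $p$, and let $\alpha(f)$ be its minimum over all primes $p$. For $f\ge2$, we have $\alpha(f)=1$ exactly when $f$ is a prime power.

The main result (Proposition 5.1) states that, for $2\le f\le|T|$ and $r=(n-2)(f-\alpha(f))$,

$$\min\{|T|,\,f+r\}\ \le\ \nu(\mathcal E_f)\ \le\ \min\{|T|,\,f+r+1\}.$$

The upper bound is attained if $f$ is a prime power or $n=2$. In the remaining cases we do not decide in general between the two values. As an illustration, take the systems of 16 constraints in $\mathbb R^3$ defining a polyhedron with 8 facets. Half of the constraints of each one can be deleted, and yet no continuous rule returns 15.

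Sections 3 to 5 prove this result. Section 6 computes $\nu(\mathcal A_f)$, $\nu(\mathcal B_f)$ for finite $T$, and $\nu(\mathcal R_f)$ for finite $T$ and cubes of dimension less than $n$. The simplest form of the obstruction is the following.

**Example 1.1** Let $T$ be the unit circle, let $\Delta_\theta$ be an equilateral triangle centred at the origin and rotated through the angle $\theta$, and let $\sigma_\theta=\{t'x\ge\min_{y\in\Delta_\theta}t'y,\ t\in T\}$. A reduction of $\{\sigma_\theta\}$ to three constraints would number the sides of $\Delta_\theta$ continuously. This is impossible, because $\sigma_{2\pi/3}=\sigma_0$ and the rotation shifts the sides cyclically. By the main result, four constraints suffice.

Algorithms for removing redundancy from a single system can be found in [1] and [7]. We know of no earlier study of $\nu$. Our approach follows Smale [16], who bounded the branching of root-finding algorithms by the genus of a covering, in the sense of Schwarz [15]. For configurations of points in Euclidean space, the lower bounds of Vassiliev [17] and Karasev [10] were recently proved sharp ([18]; see [19] for the plane).

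Our problem leads instead to configurations of $f$ points on the sphere $\mathbb S^k$. Their genus was known to be at most $(k-1)(f-1)+2$ ([4]), with equality for prime $f$ ([10], [11, Corollary 5.10]). Proposition 4.1 extends the equality to prime powers and determines the genus up to one unit for every $f$. The reduction to Sylow subgroups in a stable range, used in its proof, is the method of [18] and [19].

## 2 Preliminaries

Let $e=(0_n,-1)$, the row of the inequality $0\ge-1$. For $\sigma\in\Theta(T)$, the set $F$ has interior points and $\operatorname{cone}\{z_t,\ t\in T;\ e\}$ is closed, so that $v^D=v$ (see [9]). By [8, Lemma 2.1 and Propositions 5.2 and 6.1], $s$ is DOS if and only if $v^D(a_s)>b_s$. When $F$ is a polyhedron, this means that $s$ is *nonbinding*, i.e., $a_s'x>b_s$ on $F$.

Suppose that $F$ is a polyhedron. Each facet is defined by a unique valid inequality whose row $\zeta$ has norm one, which we call a *facet vector*. Let $\bar x$ be a relative interior point of that facet. Some constraint of $\sigma$ is active at $\bar x$, by the compactness of $T$. Every such constraint is a positive multiple of $\zeta$, since it is valid and nonzero. Hence *every facet vector has a positive multiple among the rows of $\sigma$*.

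**Lemma 2.1** *On $\mathcal E_f$, the unordered set of facet vectors depends continuously on $\sigma$.*

*Proof.* Let $\sigma^l\to\sigma$ in $\mathcal E_f$. Take $\zeta$ and $\bar x$ as above, and points $x^j\notin F$ with $x^j\to\bar x$. Each $x^j$ is infeasible for $\sigma^l$ when $l$ is large. So there are $l_j\to\infty$ and $t_j\in T$ such that the row $z^{l_j}_{t_j}$ of $\sigma^{l_j}$ defines a facet and is violated by $x^j$.

We may assume that $t_j\to t$. Then $z^{l_j}_{t_j}\to z_t$ and $a_t'\bar x\le b_t$, so that $z_t$ is a positive multiple of $\zeta$. The argument applies to any subsequence of $(\sigma^l)$. Hence each facet vector of $\sigma$ is a limit of facet vectors of $\sigma^l$. Both systems have $f$ of them, and the conclusion follows. ∎

From now on $f\ge2$ and $G=\mathfrak S_f$ is the symmetric group. For $X\subset\mathcal E_f$, let $\widetilde X$ be the space of the tuples $(\sigma,\zeta_1,\dots,\zeta_f)$, where $\sigma\in X$ and the $\zeta_i$ are its facet vectors in some order. By Lemma 2.1, $\widetilde X\to X$ is a principal $G$-covering.

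Let a finite group $H$ act freely on a metrizable space $Y$. The *index* $\operatorname{ind}_HY$ is the least dimension of a free $H$-CW complex receiving an $H$-map (a continuous equivariant mapping) from $Y$. We write $\operatorname{ind}$ for $\operatorname{ind}_G$. An $H$-map $Y\to Y'$ gives $\operatorname{ind}_HY\le\operatorname{ind}_HY'$. We shall use three further standard facts.

**(P1)** If $\operatorname{ind}_HY\le j$, then $Y$ has an $H$-map to every $(j-1)$-connected $H$-space. One such space is the join $H^{*(j+1)}$, which is a free complex of dimension $j$.

**(P2)** The number $\operatorname{ind}_HY+1$ is the *Schwarz genus*: the least number of open sets covering $Y/H$ over each of which $Y\to Y/H$ is trivial ([15]).

**(P3)** If $Y$ is a free complex with $\operatorname{ind}Y=\dim Y$, then its $j$-skeleton has index $j$ for all $j\le\dim Y$. Indeed, each inclusion $G^{*j}\subset G^{*(j+1)}$ is null-homotopic. So a $G$-map $Y^{(j)}\to G^{*j}$ would extend, skeleton by skeleton, to a $G$-map $Y\to G^{*\dim Y}$.

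For $N\ge f$, let $W_{f,N}$ be the set of nonnegative $f\times N$ matrices whose rows have sum one and whose columns have at most one nonzero entry. With $G$ permuting the rows, it is a free complex of dimension $N-f$, and it is $(N-f-1)$-connected. It is the deleted product of a simplex in [3] and the complex $\operatorname{Hom}(K_f,K_N)$ in [2].

Finally, $C_f(Z)$ denotes the space of ordered $f$-tuples of distinct points of $Z$. We need two results of Blagojević and Ziegler [5, Theorem 3.13 and Section 4].

**(P4)** $C_q(\mathbb R^k)$ has as an equivariant deformation retract a finite free $\mathfrak S_q$-complex $A_q$ of dimension $(k-1)(q-1)$. For $q=1$ it is a point.

**(P5)** Let $k\ge2$ and let $q>1$ be a power of the prime $p$. Consider the vector bundle over $A_q/\mathfrak S_q$ associated with $k-1$ copies of the representation $\{x\in\mathbb R^q:\sum x_i=0\}$, and let $\mathcal Z$ be its orientation coefficients. Then $H^{(k-1)(q-1)}(A_q/\mathfrak S_q;\mathcal Z)\cong\mathbb Z/p$, and this group is generated by the Euler class $\chi_q$ of the bundle.

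## 3 Reductions of systems with a given number of facets

Let $\zeta_1,\dots,\zeta_f$ be the facet vectors of a full-dimensional polyhedron $F$, and let $w\in W_{f,N}$. Define

$$\eta_j=\sum_{i=1}^f w_{ij}\zeta_i+\max\Big\{0,\ \frac1N-\sum_{i=1}^fw_{ij}\Big\}\,e,\qquad j=1,\dots,N.\tag{1}$$

Each of these inequalities holds strictly on the interior of $F$. For each $i$ there is a $j$ with $w_{ij}\ge1/N$, and then $\eta_j=w_{ij}\zeta_i$. So (1) is a system in $\Theta_N$ with feasible set $F$. It depends continuously on $(w,\zeta)$ and is unchanged when $G$ acts on $w$ and $\zeta$ simultaneously.

**Proposition 3.1** *Let $\emptyset\ne X\subset\mathcal E_f$ and $N\ge f$. The following statements are equivalent:*

*(i) $X$ has a reduction to $N$ constraints.*

*(ii) There exists a $G$-map $\widetilde X\to W_{f,N}$.*

*(iii) $\operatorname{ind}\widetilde X\le N-f$.*

*(iv) $X$ is the union of $N-f+1$ relatively open sets, each having a reduction to $f$ constraints.*

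*In particular, $\nu(X)=f+\operatorname{ind}\widetilde X$.*

*Proof.* (i) ⇒ (ii) Let $\eta_1,\dots,\eta_N$ be the rows of $\rho(\sigma)$, which are nonzero by the Slater condition. For $(\sigma,\zeta)\in\widetilde X$ put $\delta=\frac12\min_{i\ne i'}\|\zeta_i-\zeta_{i'}\|$ and

$$u_{ij}=\max\Big\{0,\ \delta-\Big\|\frac{\eta_j}{\|\eta_j\|}-\zeta_i\Big\|\Big\}.$$

Each column of $(u_{ij})$ has at most one nonzero entry. Each row has at least one, because some $\eta_j$ is a positive multiple of $\zeta_i$. Dividing each row by its sum gives the required $G$-map.

(ii) ⇒ (i) Insert the given $G$-map in (1). The result is a continuous $G$-invariant mapping $\widetilde X\to\Theta_N$, which descends to a reduction of $X$.

(ii) ⇔ (iii) This follows from (P1) and the dimension and connectivity of $W_{f,N}$.

(iii) ⇔ (iv) By the case $N=f$ of (i) ⇔ (iii), a subset of $X$ has a reduction to $f$ constraints if and only if the covering is trivial over it. Now apply (P2). ∎

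Thus each superfluous constraint retained in the output replaces exactly one branch of a piecewise continuous rule which retains none.

**Lemma 3.1** *Let $f\le |T|$.*

*(i) $\nu(\mathcal E_f)\le f+\operatorname{ind}C_f(\mathbb S^{n-1})$.*

*(ii) Let $Y$ be a finite free $G$-complex with $\dim Y\le|T|-f$ which has a $G$-map $u:Y\to C_f(\mathbb S^{n-1})$. Then $\nu(\mathcal E_f)\ge f+\operatorname{ind}Y$. If $u_1(y),\dots,u_f(y)$ positively span $\mathbb R^n$ for every $y$, this bound already holds for the systems in $\mathcal E_f$ with bounded feasible set.*

*Proof.* (i) Distinct facets have distinct inner unit normals. These give a $G$-map $\widetilde{\mathcal E}_f\to C_f(\mathbb S^{n-1})$, and Proposition 3.1 applies.

(ii) For $y\in Y$, let $F_y=\{x: u_i(y)'x\ge-1,\ i=1,\dots,f\}$. The point $-u_i(y)$ satisfies the $i$-th inequality with equality and the others strictly. Hence $F_y$ has exactly $f$ facets, with facet vectors $\zeta_i(y)=(u_i(y),-1)/\sqrt2$.

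Put $m=f+\dim Y\le|T|$. By (P1) there is a $G$-map $w:Y\to W_{f,m}$, and (1) gives rows $\eta_1(y),\dots,\eta_m(y)$ describing $F_y$. Choose distinct $t_1,\dots,t_m\in T$ and a continuous partition of unity $\phi_1,\dots,\phi_m$ on $T$ with $\phi_j(t_j)=1$. The rows

$$z_t=\sum_{j=1}^m\phi_j(t)\eta_j,\qquad t\in T,\tag{2}$$

form a system $\sigma(y)\in\mathcal E_f$ with feasible set $F_y$, and $\sigma(y)$ depends only on the orbit of $y$. So $y\mapsto(\sigma(y),\zeta(y))$ is a $G$-map $Y\to\widetilde{\mathcal E}_f$, and Proposition 3.1 applies again. Under the additional assumption, every $F_y$ is bounded. ∎

## 4 Configurations of facet normals

Throughout this section $k\ge1$ and $\mathbb S^k=\mathbb R^k\cup\{\infty\}$. A decomposition $f=q_1+\dots+q_s$ into positive integers splits the labels into $s$ blocks. We denote by $H=\mathfrak S_{q_1}\times\dots\times\mathfrak S_{q_s}$ the subgroup of $G$ preserving each block.

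The first lemma is the usual product construction (cf. [10], [17]).

**Lemma 4.1** *Let $q_1,\dots,q_s$ be powers of one prime $p$, the value $1$ being allowed, and let $B_1,\dots,B_s\subset\mathbb S^k$ be disjoint open caps. There is a finite free $G$-complex $Y$ with*

$$\operatorname{ind}Y=\dim Y=(k-1)(f-s)$$

*and a $G$-map $Y\to C_f(\mathbb S^k)$ whose values have $q_i$ points in $B_i$ for every $i$.*

*Proof.* Identify each $B_i$ with $\mathbb R^k$ and put $A=\prod_iA_{q_i}$. This is a free $H$-complex of dimension $d=(k-1)(f-s)$ contained in $C_f(\mathbb S^k)$. Let $Y=G\times_HA$. It suffices to show that $\operatorname{ind}_HA\ge d$, and we may assume $d>0$.

With the product coefficients, the top cohomology of $A/H$ is the tensor product of the top cohomology groups of the factors. By (P5) it is $\mathbb Z/p$, generated by the product of the classes $\chi_{q_i}$ with $q_i>1$. This product is the Euler class of a bundle associated with a representation of $H$. It would therefore vanish if $A$ had an $H$-map to a free complex of dimension less than $d$. ∎

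The case $s=1$ of the next lemma is due to Basabe, González, Rudyak and Tamaki [4]. The decomposition according to a point at infinity also appears in [12, Section 9].

**Lemma 4.2** *For every decomposition, $\operatorname{ind}_HC_f(\mathbb S^k)\le(k-1)(f-s)+1$. Moreover, $C_f(\mathbb S^k)$ is $G$-homotopy equivalent to a finite free complex of dimension at most $(k-1)(f-1)+1$.*

*Proof.* Let $d=(k-1)(f-s)$. We may assume that $H$ is nontrivial. Let $U$ be the open subset of $\prod_{q_i\ge2}C_{q_i}(\mathbb S^k)$ formed by the tuples with at most one entry equal to $\infty$. The group $H$ acts freely on $U$, and forgetting the blocks of size one gives an $H$-map $C_f(\mathbb S^k)\to U$.

Let $Z\subset U/H$ be the set where $\infty$ occurs. It is a closed submanifold of codimension $k$. Its normal bundle is trivialized by the position of the entry near $\infty$.

The complement of $Z$ is $\prod_{q_i\ge2}C_{q_i}(\mathbb R^k)/\mathfrak S_{q_i}$. By (P4), it has the homotopy type of a finite complex of dimension $d$. The space $Z$ is a disjoint union of similar products with one $q_i$ lowered by one. So it has the homotopy type of a finite complex of dimension $d-(k-1)$.

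By the tubular neighbourhood theorem, $U/H$ is obtained up to homotopy from the complement of $Z$ by attaching $Z\times D^k$ along $Z\times\mathbb S^{k-1}$, where $D^k$ is the unit disc. This adds cells of dimension at most $d-(k-1)+k=d+1$. Pulling back the covering $U\to U/H$ to the resulting finite complex proves the first statement. For $s=1$ we have $U=C_f(\mathbb S^k)$, which proves the second. ∎

We now pass from subgroups to $G$. The proof combines transfer, as in [18] and [19], with the stable Euler class criterion for sections (see [13]). The facts on equivariant stable maps can be found in [14].

**Lemma 4.3** *Let $j\ge2$ and let $Y$ be a finite free $G$-complex with $\dim Y\le2j-1$. Suppose that for every prime $p$ there is a subgroup $L\subset G$ such that $p\nmid|G:L|$ and $\operatorname{ind}_LY\le j$. Then $\operatorname{ind}Y\le j$.*

*Proof.* Let $E=G^{*(j+1)}$ and let $SE$ be its unreduced suspension, with poles $0$ and $1$, based at $0$. The equivariant stable homotopy classes form a module $\{Y_+,SE\}^G$ over the Burnside ring of $G$. Let $\xi$ be the class of the mapping which sends $Y$ to the pole $1$.

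Take a subgroup $L$ as in the statement. By (P1) there is an $L$-map $Y\to E$, and the meridians of $SE$ show that $\operatorname{res}_L\xi=0$. Hence $[G/L]\,\xi=\operatorname{tr}_L^G\operatorname{res}_L\xi=0$.

The element $|G:L|-[G/L]$ annihilates each group $\{G_+\wedge\mathbb S^i,SE\}^G$. By the exact sequences of the skeleta of $Y$, it acts nilpotently on $\{Y_+,SE\}^G$. So a power of $|G:L|$ annihilates $\xi$. No prime divides all these powers, and therefore $\xi=0$.

Since $SE$ is $j$-connected, its equivariant stabilization map is $(2j+1)$-connected as an ordinary mapping, by Freudenthal's theorem. As $Y$ is free and $\dim Y\le2j$, the equality $\xi=0$ implies that the constant mappings $Y\to SE$ with values $0$ and $1$ are $G$-homotopic. Such a homotopy is a $G$-map from $Y$ to the space $\Omega$ of paths in $SE$ from $0$ to $1$.

The meridians define a $G$-map $E\to\Omega$, which is $(2j-1)$-connected, again by Freudenthal's theorem. Since $Y$ is free and $\dim Y\le2j-1$, our map lifts up to homotopy to a $G$-map $Y\to E$. ∎

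**Proposition 4.1** *Let $r=(k-1)(f-\alpha(f))$. Then*

$$r\le\operatorname{ind}C_f(\mathbb S^k)\le r+1.$$

*If $f$ is a prime power or $k=1$, the index equals $r+1$, and $C_f(\mathbb S^k)$ is $G$-homotopy equivalent to a finite free complex of dimension $r+1$.*

*Proof.* The base $p$ expansion writes $f$ as a sum of $\alpha_p(f)$ powers of $p$. Let $H_p$ be the corresponding subgroup. By Legendre's formula, $p\nmid|G:H_p|$. The lower bound follows from Lemma 4.1, applied to a prime with $\alpha_p(f)=\alpha(f)$.

Let $Y$ be the finite model of $C_f(\mathbb S^k)$ given by Lemma 4.2. We distinguish three cases.

Case 1: $k=1$. Here $r=0$ and $\dim Y\le1$. Rotating a regular $f$-gon through $2\pi/f$ joins a configuration to a nontrivial permutation of itself. So the index is $1$.

Case 2: $k\ge2$ and $f$ is a prime power. Here $r=(k-1)(f-1)$ and $\dim Y\le r+1$. Suppose that $g:C_f(\mathbb S^k)\to E$ is a $G$-map to a free complex of dimension at most $r$. The representation in (P5) gives an Euler class $\chi\in H^r(E/G;\mathcal Z)$, whose pullback to $A_f/G$ is $\chi_f\ne0$.

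The transfer $H^r(E;\mathbb Z)\to H^r(E/G;\mathcal Z)$ is onto. Indeed, every $r$-cochain is a cocycle, and an equivariant cochain is the transfer of its restriction to one cell from each orbit. Write $\chi=\operatorname{tr}\omega$. By naturality,

$$\chi_f=\operatorname{tr}\big((g|_{A_f})^*\omega\big).$$

Now forget the action. The inclusion $A_f\subset C_f(\mathbb S^k)$ factors through $V=\{x\in C_f(\mathbb S^k):x_1\ne\infty\}$. Translating by $-x_1$ shows that

$$V\cong\mathbb R^k\times C_{f-1}(\mathbb S^k\setminus\{0\})\cong\mathbb R^k\times C_{f-1}(\mathbb R^k).$$

By (P4), $V$ has the homotopy type of a complex of dimension $(k-1)(f-2)<r$. Hence $(g|_{A_f})^*\omega=0$ and $\chi_f=0$, a contradiction. Thus $\operatorname{ind}Y=\dim Y=r+1$.

Case 3: $k\ge2$ and $f$ is not a prime power. For every prime $p$, Lemma 4.2 gives

$$\operatorname{ind}_{H_p}Y\le(k-1)(f-\alpha_p(f))+1\le r+1.$$

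Since $2\alpha(f)\le2\alpha_2(f)\le f+1$, we also have $\dim Y\le(k-1)(f-1)+1\le2r+1$. Lemma 4.3 with $j=r+1$ completes the proof. ∎

## 5 The number of unavoidable constraints

**Proposition 5.1** *Let $2\le f\le|T|$ and $r=(n-2)(f-\alpha(f))$. Then*

$$\min\{|T|,\,f+r\}\le\nu(\mathcal E_f)\le\min\{|T|,\,f+r+1\}.$$

*If $f$ is a prime power or $n=2$, then*

$$\nu(\mathcal E_f)=\min\{|T|,\ (n-1)(f-1)+2\}.$$

*Proof.* Take $k=n-1$. Lemma 3.1(i) and Proposition 4.1 give $\nu(\mathcal E_f)\le f+r+1$. For finite $T$, the identity is a reduction to $|T|$ constraints.

Lemma 4.1 provides a finite free complex $Y$ with $\operatorname{ind}Y=\dim Y=r$ and a $G$-map to $C_f(\mathbb S^k)$. By (P3), its skeleton of dimension $j=\min\{|T|-f,r\}$ has index $j$. Lemma 3.1(ii) then gives $\nu(\mathcal E_f)\ge f+j$.

If $f$ is a prime power or $n=2$, use instead the complex of dimension and index $r+1$ from Proposition 4.1. In these cases $f+r+1=(n-1)(f-1)+2$. ∎

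The exact formula concerns polyhedra which may be unbounded. Most of the excess remains unavoidable for polytopes.

**Corollary 5.1** *Let $X$ be the set of systems in $\mathcal E_f$ with bounded feasible set, where $n+1\le f\le |T|$. If $f$ is a sum of $s\ge n+1$ powers of one prime, then*

$$\nu(X)\ge\min\{|T|,\ f+(n-2)(f-s)\}.$$

*In particular, the two inequalities of Proposition 5.1 hold for $X$ whenever $\alpha(f)\ge n+1$. For fixed $n$ and infinite $T$, $\nu(X)=(n-1)f-O(\log f)$.*

*Proof.* In Lemma 4.1, take the first $n+1$ caps around the vertices of a regular simplex, so small that any choice of one point from each of them positively spans $\mathbb R^n$. Then apply (P3) and the last statement of Lemma 3.1(ii). The upper bounds are inherited from $\mathcal E_f$. Finally, splitting powers of $2$ into halves shows that $s=\max\{n+1,\alpha_2(f)\}$ is always admissible. ∎

The lower value in Proposition 5.1 also occurs.

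**Example 5.1** Let $n=4$, $f=42$ and $|T|=\infty$. Then $\alpha(42)=2$, since $42=41+1$, and $r=80$. The digit sums in bases $2$, $3$ and $7$ are $3$, $4$ and $6$. So, if $\alpha_p(42)=2$, then $p\nmid42$ and $H_p$ fixes a label, say the last one.

For such a prime, view $\mathbb S^3$ as a group and translate the last point to $\infty$. This gives an $H_p$-map $C_{42}(\mathbb S^3)\to C_{41}(\mathbb R^3)$, so that $\operatorname{ind}_{H_p}C_{42}(\mathbb S^3)\le80$ by (P4). For every other prime, Lemma 4.2 gives the bound $79$. The finite model has dimension at most $83$, so Lemma 4.3 applies with $j=80$. Hence $\nu(\mathcal E_{42})=122=f+r$.

## 6 Redundant constraints versus superfluous dual variables

A finite system in $\mathcal A_f$ can be brought down to at most $f$ constraints by successive deletions of indices in cluster (A). For a finite system in $\mathcal B_f$, indices in cluster (B) suffice. Only the second kind of excess can be removed continuously on the whole class.

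**Proposition 6.1** *If $n+2\le f\le|T|$, then $\nu(\mathcal A_f)=|T|$.*

*Proof.* First let $|T|=m<\infty$. Let $\sigma$ consist of the $n+1$ facet inequalities of a simplex and $m-n-1$ further inequalities, each active on the simplex only at one vertex. Since $n\ge2$, we can take all the rows pairwise nonproportional.

Let $\rho$ be a reduction of $\mathcal A_f$ to $N$ constraints. Then $\rho(\sigma)$ contains positive multiples of the first $n+1$ rows. Let $t$ be any other index, and let $\sigma^\varepsilon$ be obtained by replacing $b_t$ with $b_t+\varepsilon$. For small $\varepsilon>0$ this truncates one vertex. So $\sigma^\varepsilon\in\mathcal A_{n+2}\subset\mathcal A_f$, and some row of $\rho(\sigma^\varepsilon)$ is a positive multiple of $(a_t,b_t+\varepsilon)$.

Along a sequence $\varepsilon\to0$, this row occupies a fixed position. Its limit is a row of $\rho(\sigma)$, which is nonzero by the Slater condition, and hence is a positive multiple of $z_t$. Therefore $N\ge m$.

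If $T$ is infinite, formula (2) maps the systems with $m$ constraints continuously into $\Theta(T)$ without changing their feasible sets. So $\nu(\mathcal A_f)\ge m$ for every $m$. ∎

The next construction resembles systematic sampling with unequal probabilities ([6]).

**Proposition 6.2** *If $n+1\le f\le|T|<\infty$, then $\nu(\mathcal B_f)=f$. The reduction can be chosen together with a linear mapping, depending continuously on $\sigma$, which sends the dual optimal set of $\rho(\sigma)$ onto $\Lambda^*(c)$ for every $c$.*

*Proof.* Since $\mathcal B_f$ contains systems with $f$ facets, $\nu(\mathcal B_f)\ge f$. For the converse, we may assume $T=\{1,\dots,m\}$ with $m>f$.

The feasible set varies continuously at Slater systems for which it is bounded ([9]). Hence the slacks $g_t=\min_{x\in F}(a_t'x-b_t)\ge0$ are continuous on $\mathcal B_f$. At most $f$ of them vanish. So the $(f+1)$-th smallest slack $\gamma$, counted with multiplicity, is positive and continuous. Put $h_t=\max\{0,1-g_t/\gamma\}$. At most $f$ of these numbers are positive, and $h_t=1$ exactly when $t$ is binding.

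Starting at the point $1/f$, lay consecutive intervals $L_1,\dots,L_m$ on the real line, with $L_t$ of length $(1+1/f)h_t$. For $j=1,\dots,f$, define

$$w_{jt}=f\cdot\operatorname{length}\big(L_t\cap[j,\,j+1/f]\big),\qquad \eta_j=\sum_tw_{jt}z_t+\Big(1-\sum_tw_{jt}\Big)e.$$

Each $\eta_j$ is a convex combination of $e$ and the rows of $\sigma$, and it depends continuously on $\sigma$.

Let $t$ be binding, and let $\ell$ be the left endpoint of $L_t$. Then $1/f\le\ell\le1/f+(f-1)(1+1/f)=f$. For $j(t)=\lceil\ell\rceil$ we have $[j(t),j(t)+1/f]\subset L_t$, so that $\eta_{j(t)}=z_t$. Thus the $\eta_j$ include all the facet inequalities, and they define a reduction $\rho$.

Given a dual feasible $\mu$ for $\rho(\sigma)$, put $\lambda_t=\sum_jw_{jt}\mu_j$. Then $\lambda$ is feasible for $D(c)$ and its objective value is at least that of $\mu$. The two optimal values coincide, so optimal solutions are sent to optimal solutions.

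Conversely, each $\lambda\in\Lambda^*(c)$ is supported on binding indices, and the numbers $j(t)$ are distinct. So $\lambda$ is the image of the optimal solution defined by $\mu_{j(t)}=\lambda_t$, with all other entries zero. ∎

In semi-infinite programming the binding indices can travel around each other. As a result, even DOS variables can give rise to unavoidable excess.

**Proposition 6.3** *Let $2\le f\le |T|$ and suppose that $T$ embeds in $\mathbb S^{n-1}$. Then $\nu(\mathcal R_f)=f+\operatorname{ind}C_f(T)$. In particular, $\nu(\mathcal R_f)=f$ if $T$ is finite, and*

$$\nu(\mathcal R_f)=f+(k-1)(f-\alpha(f))\qquad\text{if } T=[0,1]^k,\ 1\le k\le n-1.$$

*Proof.* For $\sigma\in\mathcal R_f$, each facet vector $\zeta_i$ is the normalized row of exactly one index $\tau_i$. This index is continuous on $\widetilde{\mathcal R}_f$: along a convergent sequence, any cluster point of the indices has a nonzero row whose normalization is the limiting facet vector. We obtain a $G$-map $\widetilde{\mathcal R}_f\to C_f(T)$.

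Conversely, let $u:T\to\mathbb S^{n-1}$ be an embedding. For $\tau\in C_f(T)$, let $\delta$ be half the least distance between its entries, and put

$$\zeta_i=\frac{(u(\tau_i),-1)}{\sqrt2},\qquad\phi_i(t)=\max\Big\{0,\,1-\frac{d(t,\tau_i)}{\delta}\Big\},\qquad z_t=\sum_i\phi_i(t)\zeta_i+\Big(1-\sum_i\phi_i(t)\Big)e.$$

As in Lemma 3.1, this system has the $f$ facet vectors $\zeta_i$. Any index other than the $\tau_i$ is nonbinding, since the coefficient of $e$ is positive. We obtain a $G$-map $C_f(T)\to\widetilde{\mathcal R}_f$, and Proposition 3.1 gives the first formula.

If $T$ is finite or an interval, ordering the points shows that the index is zero. For $k\ge2$, the spaces $[0,1]^k$ and $\mathbb R^k$ embed in each other, and $\operatorname{ind}C_f(\mathbb R^k)=(k-1)(f-\alpha(f))$ by the main theorem of [18] and (P2). ∎

## 7 Conclusion

The table collects the results. Each class consists of Slater systems in $\mathbb R^n$, $n\ge2$, with $2\le f\le|T|$. Every one of these systems can be described individually by $f$ constraints.

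| Class | Assumptions | Constraints needed by a continuous rule |
|---|---|---|
| $\mathcal B_f$ | $T$ finite, $f\ge n+1$ | $f$ |
| $\mathcal R_f$ | $T=[0,1]^k$, $1\le k\le n-1$ | $f+(k-1)(f-\alpha(f))$ |
| $\mathcal E_f$ | $f$ a prime power, or $n=2$ | $\min\{\lvert T\rvert,\ (n-1)(f-1)+2\}$ |
| $\mathcal E_f$ | any $f$ | $\min\{\lvert T\rvert,\ f+(n-2)(f-\alpha(f))+\epsilon\}$, $\epsilon\in\{0,1\}$ |
| $\mathcal A_f$ | $f\ge n+2$ | $\lvert T\rvert$ |

Both values of $\epsilon$ occur, and we have not determined $\epsilon$ for all $n$ and $f$. We also leave open the exact value for polytopes with $f$ facets, and the case of feasible sets with empty interior.
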